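\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\renewcommand{\phi}{\varphi}
\newcommand{\K}{\mathsf{K}}
\newcommand{\Ss}{\mathsf{S}}
\newcommand{\Hh}{\mathsf{H}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}

\title{We All Know How to Achieve:\\ A Complete Logic of Distributed, Mutual,\\ and Common One-Step Know-How}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Naumov and Tao axiomatized the interplay between distributed knowledge, one-step coalition strategies, and know-how based on distributed knowledge. They left common knowledge for future work. In their semantics, with a fixed finite set of agents, this paper gives a sound and complete logical system for know-how based on distributed, mutual, or common knowledge, and on all unions and compositions of these. The system has the finite model property. Satisfiability for the whole language is EXPTIME-complete for at most two agents and 2EXPTIME-complete for three or more. If unions are used only to express mutual knowledge, then it is EXPTIME-complete for each fixed set of agents. The same is true for the original logic of Naumov and Tao.
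\end{abstract}

\section{Introduction}

Two friends, $a$ and $b$, want to meet in a park. Each can go to the east gate, go to the west gate, or stay at home. They meet if they choose the same gate and that gate is open. There are four possible states $w_1,\dots,w_4$, which the friends cannot always tell apart:
\[
w_1\ \sim_a\ w_2\ \sim_b\ w_3\ \sim_a\ w_4 .
\]
The east gate is open in $w_1,w_2,w_3$ and the west gate is open in $w_2,w_3,w_4$. Do the friends know how to meet?

In state $w_2$ each of them knows that the east gate works. In fact, in every state there is a gate that both know to work, so the existence of such a gate is common knowledge. Yet no particular gate is commonly known to work. In state $w_2$, agent $b$ cannot even name a gate of which she knows that $a$ knows that it works. Thus the answer depends on the kind of knowledge that is required of the strategy. In this paper we axiomatize all these kinds of know-how together.

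\subsection{Scopes of Know-How}

Naumov and Tao~\cite{nt17,nt18} study three modalities: $\K_C\phi$ for distributed knowledge of coalition $C$, $\Ss_C\phi$ for the existence of a joint action of $C$ that achieves $\phi$ in one step, and $\Hh_C\phi$ for the existence of a joint action that $C$ distributively knows to achieve $\phi$. The last two differ only in the set of states from which the action has to work. We make this set a parameter. Formula $\Hh^\alpha_C\phi$ says that a single joint action of $C$ achieves $\phi$ from all states within the \emph{scope} $\alpha$. Here are some examples.

\begin{center}
\begin{tabular}{ll}
scope & what is required of the action\\ \hline
$\one$ & it works in the current state\\
$D$ & coalition $D$ distributively knows that it works\\
$a+b$ & each of $a$ and $b$ knows that it works (mutual knowledge)\\
$b;a$ & $b$ knows that $a$ knows that it works\\
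$D^*$ & it is common knowledge in $D$ that it works
\end{tabular}
\end{center}

In this notation $\Ss_C$ is $\Hh^\one_C$ and $\Hh_C$ is $\Hh^C_C$. If $C=\{a,b\}$ and $p$ says that the friends meet, then state $w_2$ satisfies
\[
\K_{C^*}\Hh^{a+b}_Cp\ \wedge\ \neg\Hh^{b;a}_Cp\ \wedge\ \neg\Hh^{C^*}_Cp .
\]

\subsection{Common Know-How}

Common know-how cannot be defined by adding common knowledge to the language of~\cite{nt17}. To see this, complete the example with two outcome states, ``met'' and ``missed''. Each of them leads only to itself and is recognized by both agents. Variable $p$ holds only in ``met'', and other variables are false everywhere. Compare this system with its variant in which the east gate is also open in $w_4$.

Call a scope \emph{simple} if it is $\one$, a coalition, or $a+b$. In both systems, from any $w_i$ and with any simple scope other than $\varnothing$, the two friends can force either outcome, one friend can force only ``missed'', and the empty coalition can force neither. With scope $\varnothing$, which covers all states, nobody can force either outcome. It follows by induction that a formula with arbitrary knowledge modalities and only simple scopes has one truth value in the eight states $w_i$ of the two systems, one in the two states ``met'', and one in the two states ``missed''. But $\Hh^{C^*}_Cp$ is false in state $w_2$ of the first system and true in state $w_2$ of the second.

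\subsection{Universal Principles}

Scopes give rise to a new kind of cooperation. Suppose that for each of three agents, the other two mutually know how she can achieve her goal. If all three take these actions, then each agent knows of two goals that they will be achieved. Hence the following formula is valid:
\begin{equation}\label{majority}
\Hh^{b+c}_ap\wedge\Hh^{c+a}_bq\wedge\Hh^{a+b}_cr\to
\Hh^{a+b+c}_{\{a,b,c\}}\big((q\wedge r)\vee(r\wedge p)\vee(p\wedge q)\big).
\end{equation}
The joint action is the same throughout the scope, but the reason for its success differs from one part of the scope to another. We capture this by the \emph{Gluing} axiom. It also takes the place of four axioms of~\cite{nt17}: Cooperation, Epistemic Cooperation, Strategic Truth, and Epistemic Determinicity.

\subsection{Main Results}

As in~\cite{nt17}, strategies are one-step, perfect recall is not assumed, and the set of agents is fixed and finite.

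\begin{enumerate}
\item Our logical system is sound and complete, and each unprovable formula fails in a system with finitely many states and votes (Theorems~\ref{soundness} and~\ref{completeness}). This holds for the whole language and for each sublanguage that meets the closure conditions of Definition~\ref{vocabulary}. One such sublanguage is that of~\cite{nt17}. Another is its extension by common knowledge and common know-how.
\item For those sublanguages that have no common knowledge, the system is strongly complete (Theorem~\ref{strong}). For all of them, one more axiom gives completeness for deterministic systems (Theorem~\ref{deterministic}).
\item Satisfiability for the whole language is EXPTIME-complete for at most two agents and 2EXPTIME-complete for three or more. It is EXPTIME-complete for the language of~\cite{nt17}, and it remains so with arbitrarily nested distributed, mutual, and common know-how (Theorem~\ref{complexity}).
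\end{enumerate}

\subsection{Literature Review}

The modality $\Ss_C$ comes from Pauly's coalition logic~\cite{p02}. Jamroga and van der Hoek~\cite{jv04} considered strategies identified by different forms of group knowledge. Jamroga and {\AA}gotnes~\cite{ja07} introduced constructive versions of distributed, mutual, and common knowledge, which can be nested in front of a strategic modality. The idea behind our scopes is theirs. Our contribution is the axiomatization and the results on satisfiability.

{\AA}gotnes and Alechina~\cite{aa19} proved completeness and complexity results for coalition logic with common and distributed knowledge, in which strategies need not be known. They also axiomatized single-agent know-how. The closest work is that of Naumov and Tao. After the trimodal system~\cite{nt17,nt18}, they axiomatized coalition know-how under perfect recall~\cite{nt18recall} and second-order know-how~\cite{nt18second}, which is $\Hh^D_C$ in our notation. All these systems are based on distributed knowledge, and~\cite{nt17} explicitly postpones common knowledge. Li~\cite{l23} notes that this line of work does not address complexity. We are not aware of an earlier completeness theorem for mutual or common know-how in this setting.

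Multi-step know-how has a different semantics and is not covered by our results. See Fervari, Herzig, Li, and Wang~\cite{fhlw17} for an axiomatization, Li~\cite{l23} for satisfiability, and Wang and de Haan~\cite{wd26} for model checking of a distributed version.

We use several known tools. Common knowledge among coalitions is the common distributed knowledge of Baltag and Smets~\cite{bs20}. Lemma~\ref{tails} is an instance of Antimirov's partial derivatives~\cite{a96}, and Lemma~\ref{generic} is the directedness of products familiar from the theory of subword-closed languages~\cite{acbj04}. Common knowledge is treated as in~\cite{fhmv95}, and the decision procedure is Pratt's elimination of types~\cite{p79}. The usual passage from abstract relations for coalitions to intersections of individual relations~\cite{fhv92} is made here by additive secret sharing. Storing a machine configuration in the leaves of a binary tree and comparing leaves by address is a standard approach to 2EXPTIME-hardness; see Lutz~\cite{l08}. The new ingredients are the Gluing axiom, the token allocations of Section~\ref{tokens section}, which replace the ``harmony'' construction of~\cite{nt18}, and the comparison of addresses by means of know-how.

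\subsection{Paper Outline}

Section~\ref{syntax section} defines the language and its meaning. Section~\ref{axioms section} states the axioms, and Section~\ref{examples section} illustrates their use. Soundness and completeness are proved in Sections~\ref{soundness section} and~\ref{completeness section}. Section~\ref{complexity section} is about complexity, and Section~\ref{conclusion section} lists some remaining questions.

\section{Syntax and Semantics}\label{syntax section}

Fix a finite set $\A$ of agents and a countably infinite set of propositional variables. Subsets of $\A$ are called \emph{coalitions}. Our models are those of~\cite{nt17}.

\begin{definition}
An \emph{epistemic transition system} $(W,\{\sim_a\}_{a\in\A},V,M,\pi)$ consists of a set $W$ of states, equivalence relations $\sim_a$ on $W$, a nonempty set $V$ of votes, a mechanism $M\subseteq W\times V^\A\times W$, and a valuation $\pi$ that assigns a subset of $W$ to each variable. For all $w\in W$ and $\mathbf s\in V^\A$ there must be at least one $u$ with $(w,\mathbf s,u)\in M$. The system is \emph{deterministic} if there is always exactly one, and \emph{finite} if $W$ and $V$ are finite.
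\end{definition}

We write $w\sim_Du$ if $w\sim_au$ for all $a\in D$. In particular, $\sim_\varnothing$ relates all states. For a \emph{profile} $\mathbf s\in V^C$, we write $w\to_{\mathbf s}u$ if $(w,\mathbf s',u)\in M$ for some $\mathbf s'\in V^\A$ that extends $\mathbf s$.

\subsection{Scopes}

A \emph{panel} is a set of coalitions. Informally, each of these coalitions pools its information, and the panel relies on what is common knowledge among them. The panel with no members is denoted by $\one$. A coalition $D$ used as a panel means $\{D\}$, and an agent $a$ used as a coalition means $\{a\}$. Note that $\varnothing$ used as a panel is $\{\varnothing\}$, not $\one$.

\begin{definition}
\emph{Scopes} are given by the grammar $\alpha::=G\mid\alpha+\alpha\mid\alpha;\alpha$, where $G$ is a panel. The number of panel occurrences in $\alpha$ is denoted by $|\alpha|$. For a nonempty coalition $D$, let $D^*$ be the panel $\{\{a\}\mid a\in D\}$ and let $D^+$ be the sum of the agents in $D$.
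\end{definition}

A \emph{word} is a finite sequence of coalitions, called its letters. For a word $x=D_1\dots D_k$, let $\sim_x$ be the composition of $\sim_{D_1},\dots,\sim_{D_k}$ in this order. For the empty word $\varepsilon$ it is equality.

\begin{definition}
Let $L(G)$ be the set of words in which each letter includes a member of $G$. Let $L(\alpha+\beta)=L(\alpha)\cup L(\beta)$ and $L(\alpha;\beta)=L(\alpha)L(\beta)$. We write $\alpha\le\beta$ if $L(\alpha)\subseteq L(\beta)$, and $wR_\alpha u$ if $w\sim_xu$ for some $x\in L(\alpha)$.
\end{definition}

Thus $R_G$ is the reflexive transitive closure of $\bigcup_{D\in G}\sim_D$, and the two operations on scopes are union and composition of relations. Iteration would add nothing: the transitive closure of $R_\alpha$ is $R_G$, where $G$ is the union of the panels in $\alpha$. Relation $\le$ is decidable because the languages $L(\alpha)$ are regular. We have $\one\le\alpha$ for every $\alpha$, and $D\le G$ exactly when $D$ includes a member of $G$.

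The \emph{residual} of a language $L$ by a word $x$ is $x^{-1}L=\{y\mid xy\in L\}$.

\begin{lemma}\label{residuals}
Let $L$ be empty or the language of a scope.
\begin{enumerate}
\item $L$ is closed under deleting a letter, doubling a letter, and replacing a letter by a larger coalition.
\item $x^{-1}L\neq\varnothing$ iff $x\in L$.
\item If $D\subseteq E$, then $D^{-1}L\subseteq E^{-1}L\subseteq L$ and $D^{-1}(E^{-1}L)=D^{-1}L$.
\item $D;\alpha\le\alpha$ iff $D^{-1}L(\alpha)=L(\alpha)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Item 1 holds for panels and is preserved by union and concatenation. Item 2 and the inclusions in item 3 follow from it. If $EDy\in L$, then $Dy\in L$ by deletion, and the converse holds by doubling and enlarging. This completes item 3. Finally, by item 1, $L(D)L(\alpha)\subseteq L(\alpha)$ holds iff $Dy\in L(\alpha)$ for all $y\in L(\alpha)$, that is, iff $L(\alpha)\subseteq D^{-1}L(\alpha)$. Together with item 3, this gives item 4.
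\end{proof}

\begin{lemma}\label{tails}
For each scope $\alpha$ there are at most $|\alpha|$ scopes, called its \emph{tails}, such that each residual of $L(\alpha)$ is a union, possibly empty, of languages of tails. Each tail has at most $|\alpha|$ panel occurrences.
\end{lemma}
\begin{proof}
A panel is its own only tail, since each residual of $L(G)$ is $L(G)$ or empty. The tails of $\alpha+\beta$ are those of $\alpha$ and those of $\beta$. The tails of $\alpha;\beta$ are those of $\beta$ and the scopes $\alpha';\beta$, where $\alpha'$ is a tail of $\alpha$. The claim follows by induction, using
\begin{equation}\label{product rule}
x^{-1}(L_1L_2)=(x^{-1}L_1)L_2\ \cup\ \bigcup\{z^{-1}L_2\mid x=yz\text{ and }y\in L_1\}.
\end{equation}
\end{proof}

A \emph{chain} is a scope of the form $G_1;\dots;G_m$. Distributing composition over sums turns any scope $\alpha$ into a sum of chains with the same language. We call these chains the \emph{components} of $\alpha$ and denote their set by $\mathrm{cmp}(\alpha)$.

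\begin{lemma}\label{generic}
Let $\gamma$ be a chain, $x\in L(\gamma)$, and $\alpha_1,\dots,\alpha_n$ be scopes. Then $x$ is a subsequence of a word $x'\in L(\gamma)$ such that, for each $i$, $x'\in L(\alpha_i)$ iff $\gamma\le\alpha_i$.
\end{lemma}
\begin{proof}
Let $\gamma=G_1;\dots;G_m$. Any two words $y_1\dots y_m$ and $z_1\dots z_m$ with $y_j,z_j\in L(G_j)$ are subsequences of $y_1z_1\dots y_mz_m\in L(\gamma)$. Hence some $x'\in L(\gamma)$ has as subsequences both $x$ and, for each $i$ with $\gamma\not\le\alpha_i$, a word outside $L(\alpha_i)$. For these $i$ we have $x'\notin L(\alpha_i)$, by closure under deletion. For the other $i$ we have $x'\in L(\gamma)\subseteq L(\alpha_i)$.
\end{proof}

\subsection{Formulae}

\begin{definition}
Formulae are given by the grammar
\[
\phi::=p\mid\neg\phi\mid\phi\to\phi\mid\K_G\phi\mid\Hh^\alpha_C\phi,
\]
where $G\neq\one$ is a panel, $\alpha$ is a scope, and $C$ is a coalition.
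\end{definition}

Other Boolean connectives are defined as usual, and the empty conjunction is $\top$. We write $\Ss_C$ for $\Hh^\one_C$. For a chain $\gamma=G_1;\dots;G_m$, we write $\K_\gamma\phi$ for $\K_{G_1}\dots\K_{G_m}\phi$, where $\K_\one$ is omitted.

\begin{definition}\label{sat}
The relation $w\Vdash\phi$ has the usual clauses for variables and Boolean connectives, and
\begin{enumerate}
\item $w\Vdash\K_G\phi$ if $u\Vdash\phi$ whenever $wR_Gu$,
\item $w\Vdash\Hh^\alpha_C\phi$ if there is $\mathbf s\in V^C$ such that $v\Vdash\phi$ whenever $wR_\alpha u$ and $u\to_{\mathbf s}v$.
\end{enumerate}
\end{definition}

Completeness for a large language does not by itself give an axiomatization of a smaller one. For this reason we treat many languages at once.

\begin{definition}\label{vocabulary}
A set $\Lambda$ of modalities is a \emph{vocabulary} if it contains $\K_C$ and $\Ss_C$ for all coalitions $C$ and, whenever $\Hh^\alpha_C\in\Lambda$,
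\begin{enumerate}
\item $\K_G\in\Lambda$ for each panel $G\ne\one$ that occurs in $\alpha$,
\item each nonempty residual of $L(\alpha)$ equals $L(\beta)$ for some $\beta$ with $\Hh^\beta_C\in\Lambda$.
\end{enumerate}
The set of formulae whose modalities belong to $\Lambda$ is denoted by $\Phi_\Lambda$.
\end{definition}

Call a scope \emph{linear} if it has the form $F_1;\dots;F_k$, where each $F_i$ is a panel or a scope $D^+$. We single out four sets of modalities:
\begin{itemize}
\item $\Lambda_0$ consists of all $\K_C$, $\Ss_C$, and $\Hh^C_C$. This is the language of~\cite{nt17}.
\item $\Lambda_1$ adds common knowledge $\K_{C^*}$ and common know-how $\Hh^{C^*}_C$ for nonempty $C$.
\item $\Lambda_2$ consists of all $\K_G$ and all $\Hh^\alpha_C$ with linear $\alpha$.
\item $\Lambda_3$ consists of all modalities.
\end{itemize}
Sets $\Lambda_0$, $\Lambda_1$, and $\Lambda_3$ are vocabularies by Lemma~\ref{tails} and its proof. Set $\Lambda_2$ is a vocabulary by the next lemma.

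\begin{lemma}\label{linear}
The language of a linear scope $F_1;\dots;F_k$ has at most $k2^{|\A|}$ nonempty residuals. Each of them is the language of a linear scope.
\end{lemma}
\begin{proof}
By~(\ref{product rule}), the residual by a letter $E$ is the union of the languages $(E^{-1}L(F_i))L(F_{i+1})\cdots L(F_k)$ for $i\le k$. The first nonempty one includes the later ones, by Lemma~\ref{residuals}. Also, $E^{-1}L(D^+)$ is the union of $L(a)$ over $a\in D\cap E$. By induction on the word, each nonempty residual is therefore $L(F;F_{i+1};\dots;F_k)$, where either $F=F_i$, or $F_i=D^+$ and $F=B^+$ for a nonempty $B\subseteq D$.
\end{proof}

\section{Axioms}\label{axioms section}

Fix a vocabulary $\Lambda$. The axioms are the propositional tautologies in $\Phi_\Lambda$ and all instances in $\Phi_\Lambda$ of the following schemes.
\begin{enumerate}
\item Truth: $\K_G\phi\to\phi$.
\item Negative Introspection: $\neg\K_G\phi\to\K_G\neg\K_G\phi$.
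\item Distributivity: $\K_G(\phi\to\psi)\to(\K_G\phi\to\K_G\psi)$.
\item Monotonicity: $\K_G\phi\to\K_D\phi$, where $D$ is a coalition and $D\le G$.
\item Induction: $\K_G\big(\phi\to\bigwedge_{D\in G}\K_D\phi\big)\to(\phi\to\K_G\phi)$.
\item Strategic Introspection: $\Hh^\alpha_C\phi\to\K_D\Hh^\alpha_C\phi$, where $D$ is a coalition and $D;\alpha\le\alpha$.
\item Empty Coalition: $\K_\varnothing\phi\to\Ss_\varnothing\phi$.
\item Nontermination: $\neg\Ss_C\bot$.
\item Gluing: for $n\ge0$ and pairwise disjoint $C_1,\dots,C_n\subseteq C$,
\[
\bigwedge_{i=1}^n\Hh^{\alpha_i}_{C_i}\phi_i\ \wedge
\bigwedge_{\gamma\in\mathrm{cmp}(\alpha)}\K_\gamma\Ss_\varnothing\Big(\big(\textstyle\bigwedge_{i:\,\gamma\le\alpha_i}\phi_i\big)\to\psi\Big)
\ \to\ \Hh^\alpha_C\psi .
\]
\end{enumerate}
The inference rules are Modus Ponens and Necessitation for $\K_G\in\Lambda$:
\[
\frac{\phi\qquad\phi\to\psi}{\psi}\hspace{20mm}\frac{\phi}{\K_G\phi}.
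\]
Notation $\vdash\phi$ means that $\phi$ is derivable. For a set $\Gamma$ of formulae, $\Gamma\vdash\phi$ means that $\phi$ follows by Modus Ponens from $\Gamma$ and derivable formulae. Until Section~\ref{complexity section}, all formulae are assumed to belong to $\Phi_\Lambda$.

\section{Derivation Examples}\label{examples section}

\begin{lemma}\label{normal}
Necessitation and Distributivity are derivable for $\Ss_\varnothing$, and for $\K_\gamma$ where $\gamma$ is a chain.
\end{lemma}
\begin{proof}
For $\K_\gamma$, iterate the rule and the axiom. If $\vdash\phi$, then $\vdash\K_\varnothing\phi$, so $\vdash\Ss_\varnothing\phi$ by Empty Coalition. Formula $\Ss_\varnothing\phi\wedge\Ss_\varnothing(\phi\to\psi)\to\Ss_\varnothing\psi$ is an instance of Gluing.
\end{proof}

We use Lemma~\ref{normal} below without reference.

\begin{lemma}\label{cooperation}
Let $C_1,\dots,C_n\subseteq C$ be pairwise disjoint. If $\vdash(\bigwedge_{i:\gamma\le\alpha_i}\phi_i)\to\psi$ for each $\gamma\in\mathrm{cmp}(\alpha)$, then $\vdash\bigwedge_i\Hh^{\alpha_i}_{C_i}\phi_i\to\Hh^\alpha_C\psi$. In particular, $\vdash\Hh^\beta_C\phi\to\Hh^\alpha_C\phi$ whenever $\alpha\le\beta$.
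\end{lemma}
\begin{proof}
The second conjunct in the premise of Gluing is derivable by necessitation.
\end{proof}

Formula~(\ref{majority}) is a special case of this lemma. So are the Cooperation, Epistemic Cooperation, and Strategic Truth axioms of~\cite{nt17}, because $\one\le C\cup D\le C$. Epistemic Determinicity, $\Hh^C_C(\phi\to\psi)\to(\K_C\Ss_\varnothing\phi\to\Hh^C_C\psi)$, follows from Gluing with $n=1$ and the tautology $\phi\to((\phi\to\psi)\to\psi)$.

\begin{lemma}
$\vdash\Hh^{G;\alpha}_C\phi\to\K_G\Hh^\alpha_C\phi$ for $G\neq\one$.
\end{lemma}
\begin{proof}
Let $\theta$ be $\Hh^{G;\alpha}_C\phi$. For each $D\in G$ we have $D;G;\alpha\le G;\alpha$, so $\vdash\theta\to\K_D\theta$ by Strategic Introspection. Necessitation and Induction give $\vdash\theta\to\K_G\theta$. It remains to apply Lemma~\ref{cooperation} under $\K_G$, as $\alpha\le G;\alpha$.
\end{proof}

\begin{definition}
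The \emph{$D$-stable} formulae are the formulae $\K_G\phi$ with $D\le G$ and the formulae $\Hh^\alpha_C\phi$ with $D^{-1}L(\alpha)=L(\alpha)$.
\end{definition}

By Lemma~\ref{residuals}, a $D$-stable formula is $E$-stable for each $E\supseteq D$.

\begin{lemma}\label{stable}
If $\theta$ is $D$-stable, then $\vdash\theta\to\K_D\theta$ and $\vdash\neg\theta\to\K_D\neg\theta$.
\end{lemma}
\begin{proof}
For $\theta=\K_G\phi$, the first claim follows from positive introspection, a theorem of S5, and Monotonicity. For $\theta=\Hh^\alpha_C\phi$ it is Strategic Introspection, by Lemma~\ref{residuals}. The first claim yields $\vdash\K_D\neg\K_D\theta\to\K_D\neg\theta$. Truth and Negative Introspection give $\vdash\neg\theta\to\K_D\neg\K_D\theta$. The second claim follows.
\end{proof}

\section{Soundness}\label{soundness section}

\begin{lemma}\label{gluing sound}
Each instance of Gluing holds in each state.
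\end{lemma}
\begin{proof}
Let $w$ satisfy the premise, and let $\mathbf s_i\in V^{C_i}$ witness $\Hh^{\alpha_i}_{C_i}\phi_i$ at $w$. The coalitions $C_i$ are disjoint, so these profiles have a common extension $\mathbf s\in V^C$. Suppose that $wR_\alpha u$ and $u\to_{\mathbf s}v$. Then $wR_\gamma u$ for some $\gamma\in\mathrm{cmp}(\alpha)$. If $\gamma\le\alpha_i$, then $wR_{\alpha_i}u$ and $u\to_{\mathbf s_i}v$, so $v\Vdash\phi_i$. The conjunct of the premise for $\gamma$ now gives $v\Vdash\psi$.
\end{proof}

\begin{theorem}\label{soundness}
If $\vdash\phi$, then $\phi$ holds in all states of all epistemic transition systems.
\end{theorem}
\begin{proof}
Axioms 1--5 hold because $R_G$ is the least equivalence relation that includes $\sim_D$ for all $D\in G$. If $D;\alpha\le\alpha$ and $w\sim_Du$, then $uR_\alpha v$ implies $wR_\alpha v$. Hence a witness for $\Hh^\alpha_C\phi$ at $w$ is also one at $u$, which proves axiom 6. Axiom 7 holds because $\sim_\varnothing$ relates all states, and axiom 8 because each profile has an outcome. Axiom 9 is Lemma~\ref{gluing sound}. Both rules preserve validity.
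\end{proof}

\section{Completeness}\label{completeness section}

We first show that the consistent descriptions of states form a structure that we call a quasimodel. Then we turn an arbitrary quasimodel into an epistemic transition system.

\subsection{Quasimodels}

A set $\Sigma$ of formulae is \emph{closed} if it is closed under subformulae and, together with each $\Hh^\alpha_C\phi$, it contains $\Ss_C\phi$ and, for each nonempty residual $L$ of $L(\alpha)$, a formula $\Hh^\beta_C\phi$ with $L(\beta)=L$. By Lemma~\ref{tails} and Definition~\ref{vocabulary}, each formula of $\Phi_\Lambda$ belongs to a finite closed subset of $\Phi_\Lambda$. Fix a finite closed set $\Sigma$.

\begin{definition}
A \emph{type} is a set $X\subseteq\Sigma$ such that, for formulae in $\Sigma$,
\begin{enumerate}
\item[(T1)] $\neg\phi\in X$ iff $\phi\notin X$; and $\phi\to\psi\in X$ iff $\phi\notin X$ or $\psi\in X$,
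\item[(T2)] if $\K_G\phi\in X$, then $\phi\in X$,
\item[(T3)] if $\Hh^\beta_C\phi\in X$ and $\alpha\le\beta$, then $\Hh^\alpha_C\phi\in X$.
\end{enumerate}
We write $X\equiv_DY$ if types $X$ and $Y$ contain the same $D$-stable formulae. We write $X\rhd Z$ if $X\equiv_\varnothing Z$ and $\phi\in Z$ for each $\Ss_\varnothing\phi\in X$. A \emph{plan} in $X$ is a set $\{\Hh^{\alpha_i}_{C_i}\phi_i\}_{i\le n}\subseteq X$, possibly empty, whose coalitions $C_i$ are nonempty and pairwise disjoint.
\end{definition}

Given a set $\Q$ of types and a word $x=D_1\dots D_k$, let $\equiv_x$ be the composition of the restrictions of $\equiv_{D_1},\dots,\equiv_{D_k}$ to $\Q$. Type $Y$ is \emph{$\alpha$-reachable} from $X$ if $X\equiv_xY$ for some $x\in L(\alpha)$.

\begin{definition}
A set $\Q$ of types is a \emph{quasimodel} if each $X\in\Q$ satisfies the following conditions.
\begin{enumerate}
\item[(Q1)] If $\K_G\phi\in\Sigma\setminus X$, then $\phi\notin Y$ for some $Y\in\Q$ that is $G$-reachable from $X$.
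\item[(Q2)] For each plan $\{\Hh^{\alpha_i}_{C_i}\phi_i\}_i$ in $X$ there is $Z\in\Q$ such that $X\rhd Z$ and $\phi_i\in Z$ for all $i$.
\item[(Q3)] Let $\Hh^\alpha_C\psi\in\Sigma\setminus X$, and let $\{\Hh^{\alpha_i}_{C_i}\phi_i\}_i$ be a plan in $X$ with all $C_i\subseteq C$. Then there are $x\in L(\alpha)$ and $Y,Z\in\Q$ such that $X\equiv_xY\rhd Z$, $\psi\notin Z$, and $\phi_i\in Z$ for each $i$ with $x\in L(\alpha_i)$.
\end{enumerate}
\end{definition}

\subsection{Canonical Quasimodel}

For $X\subseteq\Sigma$, let $\widehat X$ be the conjunction of the members of $X$ and the negations of the members of $\Sigma\setminus X$. Say that $X$ \emph{proves} $\chi$ if $\vdash\widehat X\to\chi$. Let $\Q_0$ consist of all $X\subseteq\Sigma$ that do not prove $\bot$. These sets are types, by Truth and Lemma~\ref{cooperation}. By propositional reasoning,
\begin{equation}\label{cover}
\vdash\textstyle\bigvee_{X\in\Q_0}\widehat X .
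\end{equation}
In this subsection all types are taken from $\Q_0$.

\begin{lemma}\label{boxes}
Let $X\in\Q_0$ and $\chi\in\Phi_\Lambda$.
\begin{enumerate}
\item If $\gamma$ is a chain, $\K_\gamma\chi\in\Phi_\Lambda$, and each type $\gamma$-reachable from $X$ proves $\chi$, then $X$ proves $\K_\gamma\chi$.
\item If each $Z$ with $X\rhd Z$ proves $\chi$, then $X$ proves $\Ss_\varnothing\chi$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\delta_D(Y)$ be the part of the conjunction $\widehat Y$ that comes from the $D$-stable members of $\Sigma$. By Lemma~\ref{stable} and~(\ref{cover}),
\begin{equation}\label{delta}
\vdash\widehat Y\to\K_D\delta_D(Y)\qquad\text{and}\qquad
\vdash\delta_D(Y)\to\textstyle\bigvee_{Z\equiv_DY}\widehat Z .
\end{equation}

1. By induction on the length of $\gamma$, it suffices to consider a single panel $G$. The case $G=\one$ is trivial. Otherwise, let $\eta$ be the disjunction of $\widehat Y$ over all $Y$ that are $G$-reachable from $X$. By~(\ref{delta}), $\vdash\eta\to\K_D\eta$ for each $D\in G$. Hence $\vdash\eta\to\K_G\eta$ by Necessitation and Induction. Since $X$ proves $\eta$ and $\vdash\eta\to\chi$, type $X$ proves $\K_G\chi$.

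2. Let $\nu$ be the conjunction of $\delta_\varnothing(X)$ and all $\phi$ with $\Ss_\varnothing\phi\in X$. By~(\ref{delta}) and Empty Coalition, $X$ proves $\Ss_\varnothing\nu$. Each type $Z$ for which $X\rhd Z$ fails proves $\neg\nu$. Hence $\vdash\nu\to\chi$ by~(\ref{cover}), and $X$ proves $\Ss_\varnothing\chi$.
\end{proof}

\begin{lemma}\label{canonical}
$\Q_0$ is a quasimodel.
\end{lemma}
\begin{proof}
If (Q1) fails for $X$ and $\K_G\phi$, then $X$ proves $\K_G\phi$ by Lemma~\ref{boxes}. This contradicts $\K_G\phi\in\Sigma\setminus X$.

If (Q2) fails, then $X$ proves $\Ss_\varnothing((\bigwedge_i\phi_i)\to\bot)$ by Lemma~\ref{boxes}. By Gluing with $\alpha=\one$, it proves $\Ss_\A\bot$. This contradicts Nontermination.

Suppose that (Q3) fails for $X$, a formula $\Hh^\alpha_C\psi$, and a plan $\{\Hh^{\alpha_i}_{C_i}\phi_i\}_i$. For $\gamma\in\mathrm{cmp}(\alpha)$, let $\chi_\gamma$ be the formula $(\bigwedge_{i:\gamma\le\alpha_i}\phi_i)\to\psi$. Consider any $Y$ such that $X\equiv_xY$ for some $x\in L(\gamma)$, and take $x'$ as in Lemma~\ref{generic}. The relations $\equiv_D$ are reflexive, so $X\equiv_{x'}Y$. Also, $x'\in L(\alpha)$, and $x'\in L(\alpha_i)$ exactly when $\gamma\le\alpha_i$. Since (Q3) fails, each $Z$ with $Y\rhd Z$ therefore proves $\chi_\gamma$. By the two parts of Lemma~\ref{boxes}, each such $Y$ proves $\Ss_\varnothing\chi_\gamma$, and $X$ proves $\K_\gamma\Ss_\varnothing\chi_\gamma$. This holds for every component $\gamma$. Hence $X$ proves $\Hh^\alpha_C\psi$ by Gluing, a contradiction.
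\end{proof}

\subsection{Tokens}\label{tokens section}

Votes in our system will be \emph{tokens}. Each state assigns to each token a language, which describes how far from this state the token is guaranteed to work. When an agent cannot tell two states apart, they must assign related languages to each token. The difficulty is to pass from one state to the next so that chosen tokens lose as much of their reach as possible, while the new state still has a token for each of its know-how formulae. This must be possible indefinitely with finitely many tokens. We achieve it by prescribing exactly how many tokens cover each language.

A \emph{task} is a pair $k=(C,\phi)$ such that $\Ss_C\phi\in\Sigma$. For a task $k$ and a type $X$, let
\[
\LL_k=\{L(\alpha)\mid\Hh^\alpha_C\phi\in\Sigma\}\cup\{\varnothing\},\qquad
\LL_k(X)=\{L(\alpha)\mid\Hh^\alpha_C\phi\in X\}\cup\{\varnothing\}.
\]
Set $\LL_k$ is closed under residuals. By (T3), set $\LL_k(X)$ is downward closed in $\LL_k$ with respect to inclusion.

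List $\LL_k$ without repetition as $L_0,\dots,L_r$ so that $L_j\supsetneq L_i$ implies $j<i$. Then $L_r=\varnothing$. Let $T_k$ be a set of $2^r$ tokens, with different tasks having disjoint sets. We call $C$ the \emph{coalition} and $\phi$ the \emph{goal} of these tokens.

\begin{definition}\label{allocation}
An \emph{allocation} for a type $X$ is a function $\sigma$ on tokens that maps each $T_k$ into $\LL_k$ so that, for each $L_i\in\LL_k$,
\[
|\{t\in T_k\mid\sigma(t)\supseteq L_i\}|=
\begin{cases}2^i&\text{if }L_i\in\LL_k(X),\\ 0&\text{otherwise.}\end{cases}
\]
\end{definition}

\begin{lemma}\label{onto}
Each type $X$ has an allocation. Each allocation for $X$ maps $T_k$ onto $\LL_k(X)$.
\end{lemma}
\begin{proof}
Fix $k$, and let $n_i$ denote the number of tokens with value $L_i$. As $\LL_k(X)$ is downward closed, Definition~\ref{allocation} says that $n_i=0$ for $L_i\notin\LL_k(X)$ and that
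\[
n_i=2^i-\sum_{j:\,L_j\supsetneq L_i}n_j\qquad\text{for }L_i\in\LL_k(X).
\]
These equations determine the numbers $n_i$ recursively. Since $\sum_{j<i}2^j=2^i-1$, induction gives $1\le n_i\le2^i$ for $L_i\in\LL_k(X)$. The equation for $L_r=\varnothing$ says that $\sum_in_i=2^r=|T_k|$. Both claims follow.
\end{proof}

\begin{lemma}\label{transport}
Let $\sigma$ be an allocation for $X$, let $X\equiv_DY$, and let $U$ be a set that contains at most one token of each task. Then there is an allocation $\tau$ for $Y$ such that $D^{-1}\tau(t)=D^{-1}\sigma(t)$ for all tokens $t$, and $\tau(t)=D^{-1}\sigma(t)$ for all $t\in U$.
\end{lemma}
\begin{proof}
Start with any allocation $\tau$ for $Y$. We permute its values within each set $T_k$, which keeps it an allocation.

Call $L\in\LL_k$ \emph{fixed} if $D^{-1}L=L$. By Lemma~\ref{residuals}, all languages $D^{-1}\sigma(t)$ and $D^{-1}\tau(t)$ are fixed. Let $L$ be fixed. Since $X\equiv_DY$, we have $L\in\LL_k(X)$ iff $L\in\LL_k(Y)$. Moreover, $\sigma(t)\supseteq L$ iff $D^{-1}\sigma(t)\supseteq L$, and likewise for $\tau$. Hence Definition~\ref{allocation} gives
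\[
|\{t\in T_k\mid D^{-1}\sigma(t)\supseteq L\}|=|\{t\in T_k\mid D^{-1}\tau(t)\supseteq L\}| .
\]
By induction from larger fixed languages to smaller ones,
\begin{equation}\label{fibres}
|\{t\in T_k\mid D^{-1}\sigma(t)=L\}|=|\{t\in T_k\mid D^{-1}\tau(t)=L\}|
\end{equation}
for each fixed $L$. Thus, after a permutation, $D^{-1}\tau(t)=D^{-1}\sigma(t)$ for all $t\in T_k$.

Suppose now that $t\in U\cap T_k$, and let $L=D^{-1}\sigma(t)$. This language is fixed and included in $\sigma(t)$. So it belongs to $\LL_k(X)$, and hence to $\LL_k(Y)$. By Lemma~\ref{onto}, $\tau(t')=L$ for some $t'\in T_k$. Exchange the values of $\tau$ at $t$ and $t'$. Both values have residual $L$ by $D$, so the first property is preserved.
\end{proof}

\subsection{Canonical Epistemic Transition System}

Let $\Q$ be any quasimodel, $X_0\in\Q$, and $\sigma_0$ an allocation for $X_0$. A \emph{pair} $(X,\sigma)$ consists of a type in $\Q$ and an allocation for it. Define equivalence relations on pairs by
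\[
(X,\sigma)\approx_D(Y,\tau)\quad\text{iff}\quad X\equiv_DY\text{ and }D^{-1}\sigma(t)=D^{-1}\tau(t)\text{ for all tokens }t .
\]
By Lemma~\ref{residuals}, $\approx_E$ is included in $\approx_D$ whenever $D\subseteq E$. Let $\PP$ be the $\approx_\varnothing$-class of $(X_0,\sigma_0)$. It is closed under all relations $\approx_D$.

Relation $\approx_D$ need not be the intersection of the relations $\approx_a$ for $a\in D$. To repair this, we split the name of each $\approx_D$-class into shares held by the members of $D$. Take an abelian group $\mathbb G$ with $|\mathbb G|=|\PP|$. For each nonempty coalition $D$, choose $c_D\colon\PP\to\mathbb G$ that takes equal values exactly on $\approx_D$-related pairs.

\begin{definition}
A \emph{state} is a triple $w=(X_w,\sigma_w,f_w)$, where $(X_w,\sigma_w)\in\PP$ and $f_w$ assigns a share $f_w(D,a)\in\mathbb G$ to each coalition $D$ and agent $a\in D$, so that
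\[
\sum_{a\in D}f_w(D,a)=c_D(X_w,\sigma_w)\qquad\text{for all }D\ne\varnothing .
\]
Let $w\sim_au$ if $f_w(D,a)=f_u(D,a)$ for all $D\ni a$. Let $\pi(p)=\{w\mid p\in X_w\}$.
\end{definition}

Each pair in $\PP$ extends to a state.

\begin{lemma}\label{paths}
Let $w$ be a state.
\begin{enumerate}
\item If $w\sim_Du$, then $(X_w,\sigma_w)\approx_D(X_u,\sigma_u)$.
\item If $w\sim_xu$, then $\sigma_u(t)\supseteq x^{-1}\sigma_w(t)$ for each token $t$.
\item Let $X_w\equiv_xY$ in $\Q$, and let $U$ contain at most one token of each task. Then there is a state $u$ such that $w\sim_xu$, $X_u=Y$, and $\sigma_u(t)=x^{-1}\sigma_w(t)$ for all $t\in U$.
\item If $Z\in\Q$ and $X_w\rhd Z$, then $Z=X_v$ for some state $v$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. For $D=\varnothing$, this is the definition of $\PP$. Otherwise $f_w(D,a)=f_u(D,a)$ for all $a\in D$, so $c_D$ has the same value on the two pairs.

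2. If $w\sim_Du$, then $\sigma_u(t)\supseteq D^{-1}\sigma_u(t)=D^{-1}\sigma_w(t)$ by Lemma~\ref{residuals} and item 1. Now use induction on $x$.

3. By induction, it suffices to consider a single letter $D$. Take the allocation $\tau$ from Lemma~\ref{transport}, so that $(Y,\tau)\approx_D(X_w,\sigma_w)$. For nonempty $E\subseteq D$ we have $c_E(Y,\tau)=c_E(X_w,\sigma_w)$, and we keep the shares $f_w(E,a)$. For $E\not\subseteq D$, we change the share of one agent in $E\setminus D$ so that the sum becomes $c_E(Y,\tau)$. The result is a state $u=(Y,\tau,f_u)$ with $w\sim_Du$.

4. We have $X_w\equiv_\varnothing Z$. Apply item 3 to the word whose only letter is the empty coalition.
\end{proof}

\begin{definition}
The set $V$ of votes consists of all tokens and one additional \emph{idle} vote. A token $t$ is \emph{live} at a state $w$ if $\sigma_w(t)\ne\varnothing$. It is \emph{played} by $\mathbf s\in V^\A$ if its coalition is nonempty and all members of this coalition vote $t$. Let $(w,\mathbf s,v)\in M$ if $X_w\rhd X_v$ and $X_v$ contains the goal of each token that is live at $w$ and played by $\mathbf s$.
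\end{definition}

\begin{lemma}
These definitions yield a finite epistemic transition system.
\end{lemma}
\begin{proof}
There are finitely many types, tokens, and allocations, so the structure is finite. Consider any $w$ and $\mathbf s\in V^\A$. Different played tokens have disjoint nonempty coalitions. If a token of task $(C,\phi)$ is live at $w$, then $\Ss_C\phi\in X_w$ by Lemma~\ref{onto} and (T3). Thus the live played tokens give a plan in $X_w$. By (Q2) and Lemma~\ref{paths}(4), there is $v$ with $(w,\mathbf s,v)\in M$.
\end{proof}

\begin{lemma}\label{truth}
For each $\theta\in\Sigma$ and each state $w$, we have $w\Vdash\theta$ iff $\theta\in X_w$.
\end{lemma}
\begin{proof}
We use induction on $\theta$. The cases of variables and Boolean connectives follow from the definition of $\pi$ and (T1).

\emph{Case $\theta=\K_G\phi$.} Let $\theta\in X_w$ and $w\sim_xu$, where $x\in L(G)$. Formula $\theta$ is $D$-stable for each letter $D$ of $x$. Hence $\theta\in X_u$ by Lemma~\ref{paths}(1). So $\phi\in X_u$ by (T2), and $u\Vdash\phi$. If $\theta\notin X_w$, then (Q1) and Lemma~\ref{paths}(3) give a state $u$ with $wR_Gu$ and $\phi\notin X_u$, so that $u\nVdash\phi$.

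\emph{Case $\theta=\Hh^\alpha_C\psi\in X_w$.} By Lemma~\ref{onto}, there is a token $t$ of task $(C,\psi)$ with $\sigma_w(t)=L(\alpha)$. Let $\mathbf s\in V^C$ be the profile in which everybody votes $t$. Suppose that $w\sim_xu$ for some $x\in L(\alpha)$, and that $u\to_{\mathbf s}v$. By Lemma~\ref{paths}(2), $\varepsilon\in\sigma_u(t)$, so $t$ is live at $u$. If $C\ne\varnothing$, then each extension of $\mathbf s$ plays $t$, and so $\psi\in X_v$. If $C=\varnothing$, then $\Ss_\varnothing\psi\in X_u$ because $t$ is live, and $\psi\in X_v$ because $X_u\rhd X_v$. In both cases $v\Vdash\psi$. Thus $w\Vdash\theta$.

\emph{Case $\theta=\Hh^\alpha_C\psi\notin X_w$.} Consider any $\mathbf s\in V^C$, and extend it by idle votes to $\mathbf s'\in V^\A$. Let $U$ be the set of tokens played by $\mathbf s'$. Their coalitions are disjoint nonempty subsets of $C$. In particular, $U$ contains at most one token of each task. Let $t_1,\dots,t_n$ be the members of $U$ that are live at $w$, and let $(C_i,\phi_i)$ be the task of $t_i$. By Lemma~\ref{onto}, $\sigma_w(t_i)=L(\alpha_i)$ for some $\Hh^{\alpha_i}_{C_i}\phi_i\in X_w$. These formulae form a plan in $X_w$.

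Take $x$, $Y$, and $Z$ as in (Q3). By Lemma~\ref{paths}(3,4), there are states $u$ and $v$ such that
\[
w\sim_xu,\qquad X_u=Y,\qquad X_v=Z,\qquad \sigma_u(t)=x^{-1}\sigma_w(t)\ \text{ for }t\in U .
\]
If $t\in U$ is live at $u$, then $x\in\sigma_w(t)$ by Lemma~\ref{residuals}(2). Hence $t=t_i$ for some $i$ with $x\in L(\alpha_i)$, and its goal $\phi_i$ belongs to $Z$. Therefore $(u,\mathbf s',v)\in M$. We have $wR_\alpha u$ and $u\to_{\mathbf s}v$, while $v\nVdash\psi$ because $\psi\notin Z$. As $\mathbf s$ was arbitrary, $w\nVdash\theta$.
\end{proof}

\begin{theorem}\label{completeness}
Let $\Lambda$ be any vocabulary and $\phi\in\Phi_\Lambda$. If $\phi$ holds in all states of all finite epistemic transition systems, then $\vdash\phi$.
\end{theorem}
\begin{proof}
Suppose that $\nvdash\phi$, and let $\Sigma\subseteq\Phi_\Lambda$ be a finite closed set containing $\phi$. By~(\ref{cover}), $\phi\notin X_0$ for some $X_0\in\Q_0$. By Lemma~\ref{canonical}, the construction above applies to $\Q_0$ and $X_0$. By Lemma~\ref{truth}, $\phi$ fails in a state of type $X_0$.
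\end{proof}

\subsection{Two Variations}

Common knowledge of two or more agents is not compact, so strong completeness cannot hold for all vocabularies. It does hold without common knowledge, even when mutual and nested know-how are present.

\begin{theorem}\label{strong}
Let $\Lambda$ be a vocabulary in which each knowledge modality is $\K_D$ for a coalition $D$, and let $\Gamma\cup\{\phi\}\subseteq\Phi_\Lambda$. If $\Gamma\nvdash\phi$, then some state of some epistemic transition system satisfies $\Gamma$ and $\neg\phi$.
\end{theorem}
\begin{proof}
We repeat the construction for the infinite closed set $\Sigma=\Phi_\Lambda$. Let $\Q_0$ be the set of maximal consistent sets, and read ``$X$ proves $\chi$'' as $\chi\in X$. Two steps need new arguments.

The first is Lemma~\ref{boxes}. If $\K_D\chi\notin X$, then $\{\theta\mid\K_D\theta\in X\}\cup\{\neg\chi\}$ extends to a maximal consistent set $Y$, and $X\equiv_DY$ by Lemma~\ref{stable}. This proves item 1, since each panel in the chain is $\one$ or a coalition. If $\Ss_\varnothing\chi\notin X$, then $\{\theta\mid\Ss_\varnothing\theta\in X\}\cup\{\neg\chi\}$ extends to a maximal consistent set $Z$. By Lemma~\ref{stable} and Empty Coalition, $X\rhd Z$. This proves item 2.

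The second is the counting of tokens. Let each $T_k$ be countably infinite. Call $\sigma$ an allocation for $X$ if on each $T_k$ it takes every value in the countable set $\LL_k(X)$ infinitely often, and takes no other value. Lemma~\ref{onto} is then immediate. In Lemma~\ref{transport}, both sets in~(\ref{fibres}) are countably infinite if $L\in\LL_k(X)$, and both are empty otherwise.

The remaining arguments use the finiteness of $\Sigma$ only to show that the resulting system is finite. Apply Lemma~\ref{truth} with a maximal consistent set $X_0\supseteq\Gamma\cup\{\neg\phi\}$.
\end{proof}

For deterministic systems we add Pauly's~\cite{p02} Maximality axiom, $\neg\Ss_\varnothing\neg\phi\to\Ss_\A\phi$.

\begin{theorem}\label{deterministic}
For any vocabulary, the logical system extended by Maximality is sound for deterministic epistemic transition systems and complete for the finite deterministic ones.
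\end{theorem}
\begin{proof}
In a deterministic system, coalition $\A$ can force any possible transition, so Maximality is sound. For completeness, add to the definition of $X\rhd Z$ the requirement that $\psi\notin Z$ whenever $\Ss_\A\psi\in\Sigma\setminus X$. For such $\psi$, type $X$ proves $\Ss_\varnothing\neg\psi$ by Maximality. So $\neg\psi$ can be added to $\nu$ in the proof of Lemma~\ref{boxes}(2). All other arguments are unchanged, and we obtain a finite system that satisfies Lemma~\ref{truth}.

Let $m$ be its number of states. For each $w$ and $\mathbf s\in V^\A$, choose a surjection $o_{w,\mathbf s}$ from $\mathbb Z_m$ onto $\{v\mid(w,\mathbf s,v)\in M\}$. Define a deterministic system with states $W\times\mathbb Z_m$ and votes $V\times\mathbb Z_m$. The relations $\sim_a$ and the valuation ignore the second coordinate. Under votes $(s_a,i_a)_{a\in\A}$, state $(w,j)$ moves to $(o_{w,\mathbf s}(j+\sum_ai_a),0)$. Transitions of the new system project to transitions of the old one. If $L(\alpha)\ne\{\varepsilon\}$, then $(w,j)R_\alpha(u,j')$ iff $wR_\alpha u$; otherwise $R_\alpha$ is equality.

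We claim that $(w,j)\Vdash\theta$ iff $\theta\in X_w$, for $\theta\in\Sigma$. By the last two observations, the only nontrivial step of the induction is that of $\Hh^\alpha_C\psi\notin X_w$. Consider votes $(s_a,i_a)_{a\in C}$. In the old system there are $u$, $v$, and an extension $\mathbf s'$ of $(s_a)_{a\in C}$ such that $wR_\alpha u$, $(u,\mathbf s',v)\in M$, and $\psi\notin X_v$. If $C\ne\A$, then an agent outside $C$ can choose her number so that $(u,j)$ moves to $(v,0)$. If $C=\A$ and $L(\alpha)\ne\{\varepsilon\}$, then $(u,j')$ moves to $(v,0)$ for a suitable $j'$, and $(w,j)R_\alpha(u,j')$. In the remaining case, $\Ss_\A\psi\in\Sigma\setminus X_w$ by (T3), so $\psi$ belongs to the type of no successor of $w$. In each case the votes fail to guarantee $\psi$. The theorem now follows as Theorem~\ref{completeness} did.
\end{proof}

\section{Complexity}\label{complexity section}

Recall that the set of agents is fixed. The length $|\phi|$ of a formula includes the lengths of its scopes.

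\subsection{Upper Bounds}

\begin{lemma}\label{algorithm}
If the language of each scope in $\phi$ has at most $\rho$ residuals, then satisfiability of $\phi$ can be decided in time $2^{(|\phi|+\rho)^{O(1)}}$.
\end{lemma}
\begin{proof}
We work in the vocabulary $\Lambda_3$. By Lemma~\ref{tails}, each nonempty residual is the language of a sum of tails, which has size $O(|\phi|^2)$. Using finite automata for these sums, we compute in time $2^{|\phi|^{O(1)}}$ a closed set $\Sigma\ni\phi$ with $|\Sigma|\le|\phi|(\rho+2)$, together with the inclusions and residuals among the languages of its scopes.

Start with the set of all types. Repeatedly delete a type that violates (Q1), (Q2), or (Q3) relative to the current set. These conditions are monotone in the set of types, so the process ends with the largest quasimodel. If a remaining type contains $\phi$, then $\phi$ is satisfiable by Lemma~\ref{truth}. Conversely, if $\phi$ is satisfiable, then $\nvdash\neg\phi$ by Theorem~\ref{soundness}. So $\phi$ belongs to a type in $\Q_0$, which remains by Lemma~\ref{canonical}.

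There are at most $2^{|\Sigma|}$ types and at most $2^{|\Sigma|}$ plans. A plan has at most $|\A|$ members. To test (Q3) for a given formula and plan, search the graph of tuples $(Y,x^{-1}L(\alpha),(x^{-1}L(\alpha_i))_i)$ with $X\equiv_xY$. It has at most $2^{|\Sigma|}(|\Sigma|+1)^{|\A|+1}$ vertices, and each vertex determines which of the languages contain $x$. Condition (Q1) is a reachability test on types, and (Q2) is checked directly. The time bound follows.
\end{proof}

\begin{lemma}\label{two agents}
If $|\A|\le2$, then $L(\alpha)$ has $O(|\alpha|^2)$ residuals.
\end{lemma}
\begin{proof}
If $G\le G'$, then $G;G'$ and $G';G$ have the same language as $G'$. With at most one agent, all panels are comparable, so each scope has the language of a panel. Let $\A=\{a,b\}$. The panel languages are those of $\one$, $\A$, $a$, $b$, $\A^*$, and $\varnothing$. Only $L(a)$ and $L(b)$ are incomparable. Hence a chain of at most $|\alpha|$ panels has the language of a single panel or of an alternating chain $a;b;a;\dots$ or $b;a;b;\dots$ of length at most $|\alpha|$. Among these $O(|\alpha|)$ languages, any two are comparable unless they come from the two alternating chains of one length. By Lemma~\ref{tails}, each residual of $L(\alpha)$ is a union of such languages, and therefore a union of at most two of them.
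\end{proof}

\subsection{Lower Bounds}

\begin{lemma}\label{exp hard}
Satisfiability for $\Lambda_0$ is EXPTIME-hard.
\end{lemma}
\begin{proof}
Satisfiability for basic modal logic with the universal modality $[U]$ is EXPTIME-hard~\cite{h96}. Let $p$ be a fresh variable. Recursively replace $\Box\psi$ by $\Ss_\varnothing(p\to\psi)$ and $[U]\psi$ by $\K_\varnothing(p\to\psi)$, and conjoin the result with $p$. A model of the translation, restricted to the states where $p$ holds, gives a Kripke model of the original formula. Conversely, given a Kripke model, make $p$ true in all its states. Add one state in which $p$ is false and which is a successor of all states, including itself. With a single vote and arbitrary equivalence relations, this is a model of the translation.
\end{proof}

In the rest of this subsection we assume that there are three distinct agents $a$, $b$, and $c$, and we prove 2EXPTIME-hardness for $\Lambda_3$.

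\paragraph{Machines.}
Consider a machine with a circular tape of $2^n$ binary cells, whose addresses are the elements of $\{0,1\}^n$. Each control state is existential, universal, or rejecting. In one step, the machine first overwrites the scanned bit by a bit that depends only on the control state and the scanned bit. Then it takes one of two options $j\in\{0,1\}$. The option, the control state, and the scanned bit determine the next control state and a move of the head by at most one cell. Thus each configuration has two successors, and they have the same tape.

A set of configurations is \emph{safe} if it has no rejecting members, contains a successor of each existential member, and contains both successors of each universal member. The \emph{safety problem} is this: given a machine and $n\ge1$ in unary, does the initial configuration, whose tape is all zeros, belong to a safe set?

This problem is 2EXPTIME-hard. Indeed, 2EXPTIME is the class of languages accepted by alternating machines in exponential space~\cite{cks81}, and such machines may be assumed to halt on all branches. It remains to encode the alphabet in binary, let the machine write its input, separate writing from binary branching, and make accepting states loop forever.

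\paragraph{Scopes.}
We read a string of agents as a chain; for example, $cac$ is $c;a;c$. Let $e_0=b$ and $e_1=c$. For an address $y$, let
\[
\bar y=a\,e_{y_1}\,a\,e_{y_2}\cdots a\,e_{y_n}.
\]
Let $z_0=bab$ and $z_1=bcb$. Since $2n\le2^n$, we can choose $2n$ distinct \emph{test strings} $t_{i,d}$ of the form $\bar y$, where $1\le i\le n$ and $d\in\{0,1\}$. Let $\mu_{i,d}$ be obtained from the $n$-fold composition of $(b+c);a$ by replacing the $i$-th sum from the right with $e_d$. Its components are the reversals of the strings $\bar y$ with $y_i=d$. Define
\[
\alpha=\sum_{i,d}\big(\mu_{i,d};cac;t_{i,d}\big),\qquad
\beta=\sum_{i,d}\big(\mu_{i,d};(z_0+z_1);t_{i,1-d}\big),\qquad
\omega=\sum_{i,d}t_{i,d}.
\]
The idea is as follows. Cell $y$ of a configuration gives agent $a$ a vote that covers the tests $t_{i,y_i}$. Cell $y'$ of a successor gives agent $b$ a vote that covers the tests $t_{i,1-y'_i}$. Together the two votes cover all tests exactly when $y=y'$.

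\paragraph{Formula.}
We use the following variables: levels $\ell_0,\dots,\ell_n$; address bits $p_1,\dots,p_n$; \emph{control variables}, which encode the control state and the head address; the scanned bit $r$; cell contents $\mathit{old}$ and $\mathit{new}$; and auxiliary variables $\mathit{init}$, $m$, $g_0$, $g_1$, $q_0$, $q_1$. We identify truth values with bits. Let $\Theta$ be the conjunction of the following formulae, for $1\le i\le n$ and $d,j\in\{0,1\}$.
\begin{enumerate}
\item[(F1)] $\ell_{i-1}\to\neg\K_{ae_d}\neg(\ell_i\wedge(p_i=d))$.
\item[(F2)] $\ell_{i-1}\wedge\lambda\to\K_{ae_d}(\ell_i\to\lambda)$, for each literal $\lambda$ over the control variables, $r$, $\mathit{init}$, and $p_1,\dots,p_{i-1}$.
\item[(F3)] If $\ell_n$ holds, then: when $p_1\dots p_n$ is the head address, $\mathit{old}=r$ and $\mathit{new}$ is the bit written on scanning $r$; otherwise $\mathit{new}=\mathit{old}$; and $\mathit{init}$ implies $\mathit{old}=0$.
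\item[(F4)] If $\ell_0$ holds, then the control state is not rejecting, $g_0\vee g_1$ holds, and $g_0\wedge g_1$ holds when the control state is universal.
\item[(F5)] $\ell_0\wedge g_j\to\neg\K_{cac}\neg(m\wedge\neg\K_{z_j}\neg\ell_0)$.
\item[(F6)] $\ell_0\wedge\theta_{j,\lambda}\to\K_{cac}(m\to\K_{z_j}(\ell_0\to\lambda))$, for each literal $\lambda$ over the control variables. Here $\theta_{j,\lambda}$ is a Boolean formula over the control variables and $r$, saying that $\lambda$ will hold after option $j$.
\item[(F7)] $\ell_n\wedge(\mathit{new}=d)\to\Hh^\alpha_aq_d$, \quad $\ell_n\wedge(\mathit{old}\ne d)\to\Hh^\beta_bq_d$, \quad and \quad $m\to\neg\Hh^\omega_{\{a,b\}}q_d$.
\end{enumerate}
Let $\Psi$ be the conjunction of $\K_\varnothing\Theta$, $\ell_0$, $\mathit{init}$, and the literals that give the initial values of the control variables. Formula $\Psi$ can be written in polynomial time.

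\begin{lemma}\label{hard one}
If $\Psi$ is satisfiable, then the initial configuration belongs to a safe set.
\end{lemma}
\begin{proof}
Consider a system in which some state satisfies $\Psi$. Then $\Theta$ holds everywhere. A \emph{$y$-leaf} of a state $w\Vdash\ell_0$ is a state $v$ such that $wR_{\bar y}v$, $v\Vdash\ell_n$, the address bits at $v$ form $y$, and $v$ agrees with $w$ on the control variables, $r$, and $\mathit{init}$. By (F1) and (F2), $w$ has a $y$-leaf for each $y$. Say that $w$ \emph{represents} a configuration if the control variables at $w$ describe its control state and head address and, at each $y$-leaf of $w$, $\mathit{old}$ is the content of cell $y$. By (F3), a state satisfying $\Psi$ represents the initial configuration.

Let $w$ represent a configuration and let $w\Vdash g_j$. By (F3), $r$ is the scanned bit, and at each $y$-leaf of $w$, $\mathit{new}$ is the content of cell $y$ after the step. By (F5), there are states $u\Vdash m$ and $w'\Vdash\ell_0$ with $wR_{cac}uR_{z_j}w'$. By (F6), the control variables at $w'$ describe successor $j$. We show that $w'$ represents this successor.

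Let $v$ be a $y$-leaf of $w$, let $d$ be the value of $\mathit{new}$ at $v$, and let $v'$ be a $y$-leaf of $w'$. Suppose that $\mathit{old}\ne d$ at $v'$. By (F7), some vote $s_a$ witnesses $\Hh^\alpha_aq_d$ at $v$, and some vote $s_b$ witnesses $\Hh^\beta_bq_d$ at $v'$. Consider any $u'$ with $uR_\omega u'$, say $uR_{t_{i,d'}}u'$. The indistinguishability relations are symmetric and $z_j$ is a palindrome. Hence $vR_\alpha u'$ if $d'=y_i$, and $v'R_\beta u'$ if $d'=1-y_i$. So the profile $(s_a,s_b)$ witnesses $\Hh^\omega_{\{a,b\}}q_d$ at $u$, contrary to (F7).

Thus $w'$ represents successor $j$. By (F4), the represented configurations form a safe set.
\end{proof}

\begin{lemma}\label{hard two}
If the initial configuration belongs to a safe set, then $\Psi$ is satisfiable.
\end{lemma}
\begin{proof}
Let $W$ be the set of strings over $\{a,b,c\}$ with no two equal adjacent letters. View $W$ as a tree in which $w$ and $we$ are joined by an edge labeled $e$. Each node has exactly one edge with each label. For $e\in\{a,b,c\}$, let $\sim_e$ relate nodes that are equal or joined by an $e$-edge. For other agents use equality. We rely on the following observation.
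\begin{itemize}
\item[$(*)$] If $z$ is a string of $k$ agents, $vR_zv'$, and the distance from $v$ to $v'$ is at least $k$, then $z$ is the label of the shortest path from $v$ to $v'$.
\end{itemize}

\emph{Valuation.} We define \emph{main nodes}, each carrying a configuration from the safe set. The empty string is a main node with the initial configuration. If $w$ is a main node and successor $j$ of its configuration is in the safe set, then $w\,cac\,z_j$ is a main node carrying this successor, and $g_j$ is true at $w$. For each main node $w$, variable $m$ is true at $w\,cac$.

For each main node $w$, each $0\le i\le n$, and all bits $y_1,\dots,y_i$, variable $\ell_i$ is true at $w\,ae_{y_1}\cdots ae_{y_i}$. At this node, $p_1,\dots,p_i$ have values $y_1,\dots,y_i$, the control variables and $r$ describe the configuration of $w$, and $\mathit{init}$ is true iff $w$ is empty. At $w\bar y$, variables $\mathit{old}$ and $\mathit{new}$ give the content of cell $y$ before and after the step. These clauses do not conflict, since a main node is a sequence of six-letter blocks that begin with $c$, whereas $\bar y$ begins with $a$. Finally, choose four nodes and give them the four valuations of $q_0$ and $q_1$. In all other cases variables are false.

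\emph{Mechanism.} Let $V=W$. From state $v$ under profile $\mathbf s$, the system moves to the one of the four chosen nodes at which, for each $d$, variable $q_d$ is true iff
\begin{enumerate}
\item[(i)] $s_a\Vdash\ell_n\wedge(\mathit{new}=d)$ and $s_aR_\alpha v$, or
\item[(ii)] $s_b\Vdash\ell_n\wedge(\mathit{old}\ne d)$ and $s_bR_\beta v$.
\end{enumerate}

\emph{Verification.} Formulae (F1), (F3), (F4), and (F5) hold by construction. The length of an $\ell_i$-node is $2i$ modulo 6, and the length of an $m$-node is 3 modulo 6. So the distance from an $\ell_{i-1}$-node to an $\ell_i$-node is at least 2, and the distance from an $\ell_0$-node to an $m$-node is at least 3. By $(*)$, formula (F2) at a node $v$ constrains only $v\,ae_d$, and formula (F6) at a main node $w$ constrains only $w\,cac\,z_j$. Hence both hold. The first two formulae in (F7) hold because the agent can vote for the current node.

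It remains to refute $\Hh^\omega_{\{a,b\}}q_d$ at $u=w\,cac$, where $w$ is a main node. Consider an $\ell_n$-node $w'\bar y$, where $w'$ is a main node, and a \emph{test node} $u\,t_{i,d'}$. Neither of the strings $w'a$ and $ua$ is a prefix of the other. Indeed, their last positions are 1 and 4 modulo 6, and such positions in $w'$ and $u$ hold $c$ and $b$. Hence the shortest path from $w'\bar y$ to $u\,t_{i,d'}$ goes up to $w'$, then to $u$, and then down along $t_{i,d'}$. Its length is at least $4n+3$, which is the length of each component of $\alpha$ and $\beta$. By $(*)$ and the distinctness of the test strings,
\begin{align*}
w'\bar y\;R_\alpha\;u\,t_{i,d'}&\quad\text{only if}\quad w'=w\text{ and }d'=y_i,\\
w'\bar y\;R_\beta\;u\,t_{i,d'}&\quad\text{only if}\quad w'\in\{uz_0,uz_1\}\text{ and }d'=1-y_i .
\end{align*}
Suppose that $(s_a,s_b)$ guarantees $q_d$ from all $2n$ test nodes. For each $i$, each of conditions (i) and (ii) holds at no more than one of the nodes $u\,t_{i,0}$ and $u\,t_{i,1}$, so they must hold at different ones. Therefore $s_a=w\bar y$ and $s_b=uz_j\bar y$ for the same address $y$ and some main node $uz_j$. Moreover, $\mathit{new}=d$ at $s_a$ and $\mathit{old}\ne d$ at $s_b$. This is impossible, because $uz_j$ carries a successor of the configuration of $w$.

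Thus $\Theta$ holds everywhere, and the empty string satisfies $\Psi$.
\end{proof}

\begin{theorem}\label{complexity}
Let $\A$ be a fixed finite set of agents.
\begin{enumerate}
\item Satisfiability for each of $\Lambda_0$, $\Lambda_1$, and $\Lambda_2$ is EXPTIME-complete.
\item Satisfiability for $\Lambda_3$ is EXPTIME-complete if $|\A|\le2$ and 2EXPTIME-complete if $|\A|\ge3$.
\end{enumerate}
\end{theorem}
\begin{proof}
The upper bounds follow from Lemma~\ref{algorithm}. The number of residuals is polynomial for linear scopes by Lemma~\ref{linear}, polynomial for at most two agents by Lemma~\ref{two agents}, and at most $2^{|\phi|}$ in general by Lemma~\ref{tails}. The lower bounds follow from Lemmas~\ref{exp hard}, \ref{hard one}, and~\ref{hard two}.
\end{proof}

\section{Conclusion}\label{conclusion section}

We have extended the completeness theorem of Naumov and Tao from distributed know-how to one-step know-how with arbitrary scopes, including the common knowledge case that they left open. We have also shown that finite systems suffice and determined the complexity of satisfiability for each fixed set of agents. Two natural extensions are not covered by our proofs. One is to allow tests in scopes, which would express conditional know-how and would destroy the closure properties of Lemma~\ref{residuals}. The other is to axiomatize common know-how for agents with perfect recall.

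\end{document}
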